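# Locally Private Clustering with Flats Requires Quadratically Many Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Stemmer showed that $k$-means and $k$-median can be solved in the local model of differential privacy with $O(1)$ rounds, $O(1)$ multiplicative error, and additive error $\approx n^{1/2+a}$ for any constant $a>0$. We determine how far this guarantee can be strengthened by allowing the centers to be $j$-dimensional affine flats instead of points. For squared distances, a single round attains it when $j\le4$, and for larger $j$ the optimal one-round exponent of $n$ is $1-2/j$.

Our main result is that every $R$-round protocol with $R\ll j^2$ has additive error $n^{1-O(\sqrt R/j)}$. This holds for every finite multiplicative error, with $k$ and the dimension independent of $n$. For hyperplanes in $\mathbb R^d$ we give a matching protocol, with additive error $n^{1-\Omega(\sqrt R/d)}$. Hence $\Theta(d^2)$ rounds are necessary and sufficient for additive error $n^{1/2+a}$.

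**Keywords:** Differential privacy, local model, projective clustering, round complexity.

## 1. Introduction

In projective clustering we are given $n$ points $S$ in the unit ball of $\mathbb R^d$. We seek a set $C$ of $k$ affine flats of dimension $j$ that minimizes
$$\mathrm{cost}_S(C)=\sum_{x\in S}\min_{F\in C}\mathrm{dist}(x,F)^p,\qquad p\in\{1,2\}.$$
The case $j=0$ is $k$-median or $k$-means. The case $k=1$, $p=2$ is principal component analysis.

In the *local model of differential privacy* (LDP), each point stays with its owner, who answers an untrusted server with randomized messages. A protocol is judged by its number of rounds $R$ and by the errors $\gamma,\tau$ in the guarantee $\mathrm{cost}_S(C)\le\gamma\cdot\mathrm{OPT}+\tau$.

For $j=0$, the protocols of Nissim and Stemmer (2018) and Kaplan and Stemmer (2018) had $\tau\approx n^{2/3}$. Stemmer (2021) obtained $\tau=\tilde O(k\sqrt d\,n^{1/2+a})$ with constant $R$ and $\gamma$, and proved that $\tau=\Omega(\sqrt n)$. Chang et al. (2021) and Chaturvedi et al. (2022) then traded the factor $n^a$ for a larger power of $k$, and showed that one round is enough; see also Dupré la Tour et al. (2024). So when the centers are points, interaction has no effect on the exponent of $n$.

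We show that this remains true for flats of dimension at most $2p$, and fails for every larger dimension. The number of rounds needed to recover Stemmer's exponent grows quadratically with the dimension of the flats.

| Reference | Centers | Rounds | Multiplicative error | Additive error |
|---|---|---|---|---|
| Stemmer (2021) | points | $O(1)$ | $O(1)$ | $\tilde O(k\sqrt d\,n^{1/2+a})$ |
| Stemmer (2021) | points | any | any | $\Omega(\sqrt n)$ |
| Chang et al. (2021) | points | $1$ | $O(1)$ | $\tilde O(k^{O(1)}\sqrt{dn})$ |
| This work | $j\le4$ | $1$ | $O(1)$ | $\tilde O(k\sqrt d\,n^{1/2+a})$ |
| This work | $j\ge4$ | $1$ | $O(1)$ | $\tilde O(n^{1-2/j+a})$ |
| This work | $j\ge4$ | $1$ | any | $\Omega(n^{1-2/j})$ |
| This work | $j=d-1$ | $R\ll j^2$ | $O(1)$ | at most $n^{1-\Omega(\sqrt R/j)}$ |
| This work | $j\le d-1$ | $R\ll j^2$ | any | at least $n^{1-O(\sqrt R/j)}$ |

**Table 1:** Bounds for $p=2$ and a constant privacy parameter. In the last four rows $k$ and $d$ are constants. The new lower bounds take $k=\mathrm{poly}(j)$.

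### 1.1 Existing Techniques

Known protocols summarize the data by a set $Y$ of representatives with noisy weights. As Stemmer (2021) explains, summing these weights accumulates noise $\sqrt{|Y|\cdot n}$, and this caused the earlier bound of $n^{2/3}$. He avoids the accumulation by keeping only representatives whose weight exceeds the noise. The weights are then correct up to a constant factor, and the multiplicative error absorbs the difference.

This works because one representative can stand for a whole cluster. A cluster spread over a $j$-flat needs about $s^{-j}$ representatives at resolution $s$. Their accumulated noise reaches $n$ at $s=n^{-1/j}$, and misplacing the flat by that much costs $n^{1-p/j}$.

By itself this calculation proves nothing. A single flat can be located far more accurately from the noisy mean and covariance of the data. Moreover, an interactive protocol can rescale a thin slab once it has found it, and then look inside.

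### 1.2 Our Contributions

We show that for flats the accumulation of noise is a real obstacle, and we determine how quickly interaction removes it. All of our hard instances have $\mathrm{OPT}=0$, so the multiplicative error plays no role.

**First Attempt.** Place a few parallel hyperplanes inside a randomly tilted slab of width $\rho\approx n^{-1/j}$. Move some of their mass to a second family of hyperplanes, inside a thinner slab with a fresh tilt, keeping the low moments across the first slab unchanged. We show that this change is invisible to queries chosen before the first slab was known.

Repeating the step forces the protocol to discover one slab per round. However, the widths shrink geometrically, so this gives only the bound $n^{1-pR/j}$. It says nothing after $O(j)$ rounds.

**Resolution.** After $T$ steps we restart at full width, in a new coordinate. The difficulty is to keep the protocol from exploring the new coordinate in parallel with the old one. To prevent this, we take the mass for the new hyperplanes from the part of the last old hyperplanes that they cross. The deficit there conceals the new slab until the old coordinate has been resolved.

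A restart loses a factor $\rho$ in mass and nothing in width. With $u$ coordinates we withstand $uT$ rounds and force an error of about $n\rho^{u+pT}$. Taking $u=T$ gives the following (see Theorem 4.6).

**Theorem 1.1 (informal).** *Let $d>j$, $k\ge j^3$, and $\lceil\sqrt R\rceil\le j/8$. Every $R$-round LDP protocol for clustering with $k$ flats of dimension $j$, with any finite multiplicative error, has additive error $\Omega\big(n^{1-4\lceil\sqrt R\rceil/j}\big)$.*

The square root is the correct dependence on $R$. Our protocol runs $\sqrt R$ stages of $\sqrt R$ rounds. Each stage zooms in on all hyperplanes at once, and then sets aside most of the remaining points (see Theorem 5.5).

**Theorem 1.2 (informal).** *For constants $d,k,R$ and $0<a<1/2$, there is an $R$-round LDP protocol for clustering with $k$ hyperplanes in $\mathbb R^d$ that has constant multiplicative error and additive error $\tilde O\big(n^{1/2+a}+n^{1-a\lfloor\sqrt R\rfloor/(2d)}\big)$.*

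Taking $a=1/4$ shows that, in the range of Theorem 1.1, the optimal error for hyperplanes is $n^{1-\Theta(\sqrt R/d)}$. Also, for every fixed $a\in(0,1/2)$, error $n^{1/2+a}$ takes $\Theta(d^2)$ rounds.

For a single round we obtain the exact exponent, in every dimension (see Theorems 4.6 and A.2).

**Theorem 1.3 (informal).** *If $j\le2p$, one round suffices for multiplicative error $O(1)$ and additive error $\tilde O(k\sqrt d\,n^{1/2+a})$. If $j>2p$, then for constants $k\ge2j$ and $d>j$ the optimal one-round additive error is $n^{1-p/j}$, up to a factor $\tilde O(n^a)$.*

For example, with squared distances and $j=6$, the exponent $2/3$ returns as the true one-round answer.

Our protocols serve to show that the lower bounds are tight, and we do not optimize the server's running time. The constants in Theorem 1.2, including the multiplicative error, depend on $d$. We do not determine the constant in the exponent $\Theta(\sqrt R/d)$.

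### 1.3 Other Related Work

Wang et al. (2015) studied private subspace clustering with a trusted curator. Upadhyay (2018) studied fitting a single subspace in the local model. We are not aware of earlier bounds for several flats in the local model.

Interaction is known to help under LDP for masked parities (Kasiviswanathan et al., 2008), linear separators (Daniely and Feldman, 2019), pointer chasing (Joseph et al., 2020), and hypothesis selection (Gopi et al., 2020).

Several of our tools are borrowed. Hiding a direction by placing parallel layers at quadrature nodes is due to Diakonikolas et al. (2017). Lemma 3.1 is a form of the classical $L^2$ smoothing estimate for the Radon transform (Natterer, 1986). Our divergence calculation follows Duchi et al. (2013). The geometric tools of Section 5 are credited there.

## 2. Preliminaries

Throughout, $0<\varepsilon\le1$ and $N=\varepsilon^2n$. The notation $\tilde O$ hides powers of $\log n$. For a signed measure $Q$ we write $Qf=\int f\,dQ$.

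A protocol is *$(\gamma,\tau)$-accurate* if, for every database $S$ of $n$ points in the unit ball, its output $C$ satisfies $\mathrm{cost}_S(C)\le\gamma\cdot\mathrm{OPT}+\tau$ with probability at least $2/3$.

### 2.1 Local Differential Privacy

In each round the server broadcasts a message, and then all users reply simultaneously with finite strings. A user may speak in every round and may keep a private state. The server computes the output from the transcript and its own coins.

**Definition 2.1** (see Stemmer, 2021). A protocol is *$(\varepsilon,\delta)$-LDP* if the following holds for every user and every strategy of the other parties. If $V,V'$ are the views of those parties under two inputs of the user, then $\Pr[V\in W]\le e^\varepsilon\Pr[V'\in W]+\delta$ for every set $W$.

Privacy parameters add up under adaptive composition. We also use the standard histogram protocol, with its estimates rounded to nonnegative integers.

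**Theorem 2.2** (Bassily and Smith, 2015). *Given a public partition of the domain into $B=O(n)$ cells, a one-round $(\varepsilon,0)$-LDP protocol can estimate the number of input points in every cell so that, with probability $1-1/n$, the absolute errors sum to $O(B\sqrt{n\log n}/\varepsilon)$.*

### 2.2 From Counts to Costs

A flat that misses the unit ball can be translated toward the origin until it meets the ball, without increasing its distance to any input point. We may then discretize base points and orthonormal frames to precision $1/n$. For constant $j$, this gives a family $\mathcal C$ of solutions with $\log|\mathcal C|=O(kd\log n)$. All of its flats meet the ball, and it contains a solution $C^*$ of cost $\mathrm{OPT}+O(1)$.

Let $\mathrm{far}_C(s)$ be the number of input points at distance more than $s$ from every flat of $C$.

**Lemma 2.3.** *Let $\Gamma\ge2$ and $0<s_0\le1$, and let $s$ range over the scales $2^is_0\le1$ with $i\ge0$. Suppose that numbers $U_s(C)$ satisfy*
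$$U_s(C)\ge\mathrm{far}_C(\Gamma s)-E_s\quad\text{for all }C\in\mathcal C,\qquad U_s(C^*)\le4\,\mathrm{far}_{C^*}(s)+E_s.$$
*Then a minimizer of $\sum_ss^pU_s(C)$ over $\mathcal C$ has cost at most*
$$(2\Gamma)^p\Big(8\,\mathrm{cost}_S(C^*)+ns_0^p+2\sum_ss^pE_s\Big).$$

**Proof.** Every distance $D\in[0,2]$ satisfies
$$D^p\le(\Gamma s_0)^p+\sum_s(2\Gamma s)^p\,\mathbf 1[D>\Gamma s],\qquad\sum_ss^p\,\mathbf 1[D>s]\le2D^p.$$
Sum the first inequality over the input points for the minimizer, and the second for $C^*$. Then combine the two using the hypotheses and minimality. ∎

## 3. Slabs with Hidden Contents

Fix an integer $m\ge1$. Call a signed measure on $\mathbb R$ *blank* if it integrates every polynomial of degree less than $m$ to zero.

A *random tilt* is a function $\sigma(y)=\langle\alpha,y\rangle+\beta$ on $[0,1]^m$, where $(\alpha,\beta)$ is uniform in $[0,\frac1{4m}]^m\times[0,\frac14]$. Its values lie in $[0,\frac12]$. The next lemma shows that a fixed query barely notices blank measures placed along a randomly tilted slab.

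**Lemma 3.1.** *Let $g:[0,1]^m\times\mathbb R\to[-1,1]$ vanish outside $[0,1]^{m+1}$. Let $(\nu_y)_{y\in[0,1]^m}$ be a measurable family of blank measures on $[0,\rho]$, each with total variation norm at most $V$. Then for a random tilt $\sigma$,*
$$\mathbb E\left(\int\!\!\int g(y,\sigma(y)+z)\,d\nu_y(z)\,dy\right)^2\le4V^2(8\pi m\rho)^m.$$

**Proof.** Let $H(\alpha,\beta)$ denote the double integral, now for all $(\alpha,\beta)\in\mathbb R^{m+1}$. Let $\hat g(y,\xi)$ be the Fourier transform of $g$ in its last variable, and let $c_y(\xi)=\int e^{2\pi i\xi z}d\nu_y(z)$. The Fourier transform of $H$ in $\beta$ is
$$\int\hat g(y,\xi)\,c_y(\xi)\,e^{2\pi i\xi\langle\alpha,y\rangle}\,dy.$$
Applying Plancherel's theorem in $\beta$ and then in $\xi\alpha$ gives
$$\int H^2\,d\alpha\,d\beta=\int\!\!\int|\xi|^{-m}\,|c_y(\xi)|^2\,|\hat g(y,\xi)|^2\,dy\,d\xi.$$
We have $|c_y(\xi)|\le V$. Since $\nu_y$ is blank, Taylor's theorem also gives $|c_y(\xi)|\le V(2\pi\rho|\xi|)^m$. Multiplying the two bounds yields $|\xi|^{-m}|c_y(\xi)|^2\le V^2(2\pi\rho)^m$.

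As $\int g^2\le1$, we get $\int H^2\le V^2(2\pi\rho)^m$. Finally, the density of $(\alpha,\beta)$ is at most $4(4m)^m$. ∎

We will produce blank measures in two ways. For an interval $I$, let $\mathsf U_I$ be the uniform distribution on $I$, and let $\mathsf G_I$ be the $m$-point Gauss–Legendre rule on $I$. The latter is a probability distribution with positive weights on $m$ *nodes* in $I$, and it agrees with $\mathsf U_I$ on polynomials of degree less than $2m$.

For a distribution $\nu$ on $I$, let $\mathsf L_I\nu$ be the signed measure that gives each node the integral, under $\nu$, of that node's Lagrange basis polynomial.

**Observation 3.2.** *The measures $\mathsf G_I-\mathsf U_I$ and $\nu-\mathsf L_I\nu$ are blank. Moreover, $|\mathsf L_I\nu|\le A\cdot\mathsf G_I$ for a constant $A=A(m)\ge1$.*

Indeed, interpolation at $m$ nodes reproduces every polynomial of degree less than $m$. The Lagrange polynomials are bounded on $I$, and the weights of $\mathsf G_I$ are bounded below, by positive constants that depend only on $m$. All three constructions commute with translations and dilations.

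## 4. A Lower Bound on the Additive Error

Fix integers $u,T\ge1$ and set
$$R=uT,\qquad m=j+1-u,\qquad\theta=\frac{u-1+pT}{m}.$$
Assume that $m\ge1$, $\theta\le\frac12$, and $k\ge m(R+1)$. Constants in this section may depend on $j,k,u,T$. Let $\rho=c_0N^{-1/m}\le\frac12$, for a small constant $c_0$ chosen later.

We work in the cube $[0,1]^{j+1}$, with coordinates $y\in[0,1]^m$ and $z_1,\dots,z_u$. Scaling the cube into the unit ball changes costs by a constant factor. If $d>j+1$, we project each output flat orthogonally to $\mathbb R^{j+1}$ and extend it to a hyperplane there, which can only decrease the cost. So we may assume that the output consists of $k$ hyperplanes in $\mathbb R^{j+1}$.

### 4.1 The Hard Distribution

Split the indices $1,\dots,R$ into $u$ consecutive *blocks* of length $T$, and append $R+1$ to the last block. Let $i(r)$ denote the block of $r$. Draw independent random tilts $\sigma_1,\dots,\sigma_{R+1}$.

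For each $y$ we define intervals $I_r=I_r(y)$. The *parent* of $I_r$ is $[0,1]$ if $r$ is the first index of its block, and is $I_{r-1}$ otherwise. The interval $I_r$ is the image of $[\sigma_r(y),\sigma_r(y)+\rho]$ under the increasing affine map from $[0,1]$ onto its parent.

The length of $I_r$ does not depend on $y$, and its endpoints are affine in $y$. Therefore the points $(y,z)$ for which $z_{i(r)}$ is a node of $I_r(y)$ lie on $m$ hyperplanes. We call them the *hyperplanes of level $r$*.

To specify a measure, we take $y$ uniform and give a product measure on $z_1,\dots,z_u$ for each $y$. The distribution $M_r$ has the following factor in coordinate $z_i$:
$$\mathsf U_{I_{iT}}\ \text{ if }i<i(r),\qquad\mathsf G_{I_r}\ \text{ if }i=i(r),\qquad\mathsf U_{[0,1]}\ \text{ if }i>i(r).$$
It is supported on the hyperplanes of level $r$.

Set $w_1=1$. For $r\ge2$ we define a weight $w_r$ and a signed measure $M'_r$, which describes the mass that level $r$ takes from level $r-1$.

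* **Zoom** ($r$ is not first in its block). Obtain $M'_r$ from $M_{r-1}$ by replacing $\mathsf G_{I_{r-1}}$ with $\mathsf L_{I_{r-1}}\mathsf G_{I_r}$. Set $w_r=w_{r-1}/A$.
* **Restart** ($r$ is first in its block). Obtain $M'_r$ from $M_{r-1}$ by replacing the factor $\mathsf U_{[0,1]}$ in coordinate $z_{i(r)}$ with $\mathsf U_{I_r}$. Set $w_r=\rho w_{r-1}$.

Finally, define
$$P_r=M_1+\sum_{r'=2}^{r}w_{r'}(M_{r'}-M'_{r'}),\qquad P=P_{R+1}.$$
Note that $P_r$ depends only on $\sigma_1,\dots,\sigma_r$, and that $w_{R+1}=\Theta(\rho^{u-1})$. The database consists of $n$ independent samples from $P$.

**Claim 4.1.** *Each $P_r$ is a probability distribution, and $P_r\ge w_rM_r$. A database sampled from $P$ has $\mathrm{OPT}=0$.*

**Proof.** In both cases $M'_r$ has total mass $1$ and satisfies $w_r|M'_r|\le w_{r-1}M_{r-1}$. For a zoom this is Observation 3.2. For a restart it holds because $\rho\,\mathsf U_{I_r}\le\mathsf U_{[0,1]}$. Hence $P_r$ has total mass $1$, and every term in
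$$P_r=\sum_{r'<r}\big(w_{r'}M_{r'}-w_{r'+1}M'_{r'+1}\big)+w_rM_r$$
is nonnegative. Each term is supported on the hyperplanes of one level, and there are $m(R+1)\le k$ hyperplanes in all. ∎

The next claim shows that a query that knows only the first $r-1$ tilts cannot tell $P$ from $P_r$.

**Claim 4.2.** *Let $1\le r\le R$. Fix $\sigma_1,\dots,\sigma_{r-1}$ and a function $f$ with $|f|\le1$. Then, over the remaining tilts, $\mathbb E(Pf-P_rf)^2=O(\rho^m)$.*

**Proof.** Say that a signed measure is *hidden by $b$* if it has the product form above and satisfies two conditions.

1. Its factor in coordinate $z_{i(b)}$ is blank, has norm $O(1)$, and is supported on $I_b$. When $\sigma_b$ changes, this factor is translated together with $I_b$.
2. Its other factors are probability distributions that do not depend on $\sigma_b$.

If $r'$ is a zoom, then $M_{r'}-M'_{r'}$ is hidden by $r'-1$, with blank factor $\mathsf G_{I_{r'}}-\mathsf L_{I_{r'-1}}\mathsf G_{I_{r'}}$.

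If $r'$ is a restart, write $I=I_{r'-1}$ and $J=I_{r'}$. The measures $M_{r'}$ and $M'_{r'}$ differ in two coordinates, where their difference is
$$\mathsf U_I\otimes\mathsf G_J-\mathsf G_I\otimes\mathsf U_J=(\mathsf U_I-\mathsf G_I)\otimes\mathsf G_J+\mathsf G_I\otimes(\mathsf G_J-\mathsf U_J).$$
Intervals in different blocks depend on disjoint sets of tilts. So the first term is hidden by $r'-1$, and the second by $r'$.

Thus $P-P_r$ is a combination, with coefficients at most $1$, of at most $2R$ measures, each hidden by some $b\ge r$. Consider one of them, $D$, and fix all tilts except $\sigma_b$. Integrate $f$ over the $z$-coordinates other than $z_{i(b)}$, and rescale the parent of $I_b$ to $[0,1]$. This writes $Df$ as the double integral in Lemma 3.1, where $g$ and $\nu_y$ do not depend on $\sigma_b$. Hence $\mathbb E(Df)^2=O(\rho^m)$. The claim follows from the triangle inequality in $L^2$. ∎

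### 4.2 One Tilt per Round

Consider an $R$-round $(\varepsilon,\delta)$-LDP protocol. We fix the server's coins, which preserves privacy by Definition 2.1. Let $\pi_v(\omega\mid x,h)$ be the probability that user $v$, holding $x$, sends $\omega$ after the history $h$ of earlier rounds. The probability of a transcript is the product of these quantities over all users and rounds.

We first remove $\delta$. Reductions of this kind are known (see Bun et al., 2018), and we include a proof that covers users who speak repeatedly.

**Claim 4.3.** *The protocol can be modified so that*
$$e^{-4\varepsilon}\pi_v(\omega\mid0,h)\le\pi_v(\omega\mid x,h)\le e^{4\varepsilon}\pi_v(\omega\mid0,h)\tag{1}$$
*always holds. On every database, the modification changes the distribution of the transcript by $O(nR\delta/\varepsilon)$ in total variation.*

**Proof.** Given $v,x,h$, call $\omega$ *bad* if it violates (1). Clip $\pi_v(\cdot\mid x,h)$ to the two bounds, and then restore total mass $1$ while staying between them. The change in total variation is at most $\pi_v(\mathrm{bad}\mid x,h)+\pi_v(\mathrm{bad}\mid0,h)$.

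Fix a database $S$ and a user $v$, and let $S^0$ be $S$ with $x_v$ replaced by $0$. In the original protocol, let $Z_r$ be the likelihood ratio of the first $r$ rounds under $S$ and under $S^0$. For the event $W=\{Z_r>e^{2\varepsilon}\}$, privacy gives
$$e^{2\varepsilon}\Pr_{S^0}[W]\le\Pr_S[W]\le e^\varepsilon\Pr_{S^0}[W]+\delta.$$
So both probabilities are $O(\delta/\varepsilon)$. By symmetry, the event $W_r=\{|\ln Z_r|>2\varepsilon\}$ has probability $O(\delta/\varepsilon)$ under both databases.

Outside $W_{r-1}$, a bad message from $v$ in round $r$ implies $W_r$. Therefore the expected change in the law of this message, under $S$, is at most
$$\Pr_S[W_{r-1}]+\Pr_S[W_r]+e^{2\varepsilon}\Pr_{S^0}[W_r]=O(\delta/\varepsilon).$$
Couple the two protocols message by message, and sum over $v$ and $r$. ∎

From now on we assume (1). Given the history $h$ before round $r$, let $\phi_v(x)$ be the likelihood ratio of the past messages of user $v$ under the inputs $x$ and $0$. Let $\psi_{v,\omega}(x)$ be the same ratio after a further message $\omega$. Both functions take values in $[e^{-4R\varepsilon},e^{4R\varepsilon}]$.

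Suppose the inputs are independent samples from a distribution $Q$. They remain independent given $h$, by the product form of transcript probabilities. So the messages of round $r$ are independent given $h$, and user $v$ sends $\omega$ with probability
$$\pi_v(\omega\mid0,h)\cdot\frac{Q\psi_{v,\omega}}{Q\phi_v}.\tag{2}$$
The *real* transcript is generated by (2) with $Q=P$ in every round. Define the *simulated* transcript by using $Q=P_r$ in round $r$. Its first $r$ rounds are generated from $\sigma_1,\dots,\sigma_r$ and fresh randomness alone.

**Claim 4.4.** *If $c_0$ is small enough, the joint distribution of the tilts and the real transcript is within total variation $1/20$ of the joint distribution of the tilts and the simulated transcript.*

**Proof.** All integrals in (2) lie in $[e^{-4R},e^{4R}]$. So, given the tilts and $h$, the $\chi^2$-divergence of the simulated message of $v$ in round $r$ from the real one is at most a constant times
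$$\big((P-P_r)\phi_v\big)^2+\sum_\omega\pi_v(\omega\mid0,h)\big((P-P_r)\psi_{v,\omega}\big)^2.$$
We may subtract $1$ from $\phi_v$ and from $\psi_{v,\omega}$ here, which leaves functions bounded by $O(\varepsilon)$.

In the simulation, the tilts $\sigma_r,\dots,\sigma_{R+1}$ are independent of $(h,\sigma_1,\dots,\sigma_{r-1})$. By Claim 4.2, the displayed expression therefore has expectation $O(\varepsilon^2\rho^m)$ under the simulation.

The $\chi^2$-divergence bounds the KL divergence. By the chain rule, the KL divergence of the simulated joint distribution from the real one is $O(nR\varepsilon^2\rho^m)=O(c_0^m)$. Pinsker's inequality completes the proof. ∎

The simulation never uses $\sigma_{R+1}$, so its output is unlikely to fit the last level.

**Claim 4.5.** *There is a constant $\eta>0$ such that, with probability at least $19/20$, the simulated output $C$ satisfies*
$$P\{x:\mathrm{dist}(x,C)>\eta\rho^T\}\ge w_{R+1}/2.\tag{3}$$

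**Proof.** Condition on $\sigma_1,\dots,\sigma_R$ and on $C$. Let
$$K=\{(y,z):y\in[0,1]^m,\ z_i\in I_{iT}(y)\text{ for all }i\le u\}.$$
This is an affine image of the unit cube. The intervals $I_{iT}$ have length $\rho^T$, and their endpoints have gradients of norm at most $1$. So the inverse map has Lipschitz constant $O(\rho^{-T})$.

The signed distance to any hyperplane thus pulls back to an affine function on the cube with some partial derivative of magnitude $\Omega(\rho^T)$. Consequently, an $O(k\eta)$ fraction of $K$ lies within distance $\eta\rho^T$ of $C$.

The constant term of $\sigma_{R+1}$ is uniform in $[0,\frac14]$. Hence the average of $M_{R+1}$ over $\sigma_{R+1}$ is at most $4$ times the uniform distribution on $K$. For small $\eta$, the expected $M_{R+1}$-measure of the points within distance $\eta\rho^T$ of $C$ is then at most $1/40$. By Markov's inequality, this measure exceeds $1/2$ with probability at most $1/20$. Now use $P\ge w_{R+1}M_{R+1}$. ∎

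We can now state the lower bound formally.

**Theorem 4.6.** *Let $p\in\{1,2\}$, $1\le u\le j<d$, and $T\ge1$. Suppose that*
$$\theta=\frac{u-1+pT}{j+1-u}\le\frac12\qquad\text{and}\qquad k\ge(j+1-u)(uT+1).$$
*There are constants $c,N_0>0$, depending only on $j,k,u,T$, such that the following holds whenever $\varepsilon^2n\ge N_0$ and $\delta\le c\varepsilon/n$. If an $(\varepsilon,\delta)$-LDP protocol with at most $uT$ rounds is $(\gamma,\tau)$-accurate for some $\gamma<\infty$, then*
$$\tau\ge c\,n\,(\varepsilon^2n)^{-\theta}.$$

**Proof.** Pad the protocol to exactly $uT$ rounds, and take $c$ small enough that Claim 4.3 loses at most $1/20$. By Claims 4.3–4.5, for every setting of the server's coins, the output of the original protocol satisfies (3) with probability at least $17/20$.

The set in (3) is the complement of a union of $k$ slabs, and such sets have bounded VC dimension. By the standard uniform convergence bound, with probability at least $19/20$ their empirical measures are all within $O(n^{-1/2})$ of their $P$-measures. Since $(u-1)/m<1/2$ and $N\le n$, this deviation is at most $w_{R+1}/4$ once $N_0$ is large.

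So with probability at least $4/5$, the output has cost at least
$$\frac{nw_{R+1}}4\cdot(\eta\rho^T)^p=\Omega\big(n\rho^{u-1+pT}\big)=\Omega\big(nN^{-\theta}\big).$$
By Claim 4.1 we have $\mathrm{OPT}=0$, so the cost is at most $\tau$ with probability at least $2/3$. These two events intersect. ∎

Taking $u=T=\lceil\sqrt R\rceil\le j/8$ gives $\theta\le4u/j\le1/2$, which proves Theorem 1.1. Taking $u=T=1$ gives the lower bound in Theorem 1.3.

## 5. Algorithm `ZoomAndPeel`

In this section the centers are hyperplanes, and $d,k,R,a$ are constants. We represent a hyperplane by an affine function $\ell(x)=\langle v,x\rangle+b$ with $\|v\|=1$ and $|b|\le1$. Let $\mathcal A$ be a finite $\frac1n$-net of these functions. We take $\mathcal C=\mathcal A^k$ and write $C^*=(\ell^*_1,\dots,\ell^*_k)$.

For a nonempty set $K$, let $\|\ell\|_K=\sup_{x\in K}|\ell(x)|$. A solution *$s$-covers* $K$ if one of its functions satisfies $\|\ell\|_K\le s$.

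We need two geometric tools. The first lets a short list of hyperplanes stand in for any given one. Its proof is the sampling argument of Clarkson (1995), used in a similar way by Kane et al. (2017). We apply it to barycentric spanners (Awerbuch and Kleinberg, 2004).

A *small combination* is a linear combination of at most $d+1$ functions with coefficients in $[-1,1]$. Given a width $W$, a list $\mathcal L$ *loses* the pair $(\ell,K)$ if $\|\ell\|_K\le W$ but $\ell$ is not a small combination of functions $\ell'\in\mathcal L$ with $\|\ell'\|_K\le W$.

**Lemma 5.1.** *Given a width $W$, an integer $q\ge1$, and finitely many sets $K$ with nonnegative weights, there is a distribution over lists $\mathcal L\in\mathcal A^q$ with the following property. For every $\ell\in\mathcal A$, the expected weight of the sets $K$ for which $(\ell,K)$ is lost is at most $(d+1)/q$ times the total weight.*

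**Proof.** By the minimax theorem, it suffices to achieve this bound on average when $\ell$ is drawn from a known distribution. We draw the $q$ members of $\mathcal L$ independently from the same distribution.

Fix $K$. Among the $q+1$ samples, consider those with $\|\cdot\|_K\le W$, and choose from them a basis of their span with maximum volume. By Cramer's rule, each of them is a small combination of this basis. So at most $d+1$ of the samples are lost by the list of the other $q$. By symmetry, $(\ell,K)$ is lost with probability at most $(d+1)/(q+1)$. ∎

The second tool is the coreset of Edwards and Varadarajan (2005). We need it for sets instead of points, so we adapt their argument. Let $\Gamma_0=3^{d+1}+1$.

**Lemma 5.2.** *Let $s\ge n^{-O(1)}$. Every finite multiset $\mathcal K$ of nonempty subsets of the unit ball contains a sub-multiset $\mathcal Z$ of size $(\log n)^{O(1)}$, called a coreset, with the following property. Any $k$ functions from $\mathcal A$ that $s$-cover all members of $\mathcal Z$ also $\Gamma_0s$-cover all members of $\mathcal K$.*

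**Proof.** We use induction on $k$. For $k=0$, take any one member of $\mathcal K$, if there is one. For $k\ge1$, identify $x$ with $(x,1)\in\mathbb R^{d+1}$, so that the functions in $\mathcal A$ become linear with norm at most $2$.

Run the following recursion on pairs $(\mathcal K',V)$, where $V$ is a subspace, starting from $(\mathcal K,\{0\})$.

1. Let $\Delta(K)=\sup_{x\in K}\mathrm{dist}(x,V)$. For $i\ge0$, *class $i$* consists of the $K\in\mathcal K'$ with $2^is<\Delta(K)\le2^{i+1}s$.
2. For each class, add to $\mathcal Z$ a coreset $\mathcal Z_i$ of that class for $k-1$ functions.
3. For each $K\in\mathcal Z_i$, pick $v\in K$ with $\mathrm{dist}(v,V)>2^is$. Recurse on $\{K'\in\mathcal K':\Delta(K')\le2^{i+1}s\}$ with the subspace $V+\mathrm{span}(v)$.

There are $O(\log n)$ nonempty classes and the depth is at most $d+1$. This gives the size bound.

Suppose that $\ell_1,\dots,\ell_k$ $s$-cover $\mathcal Z$. Say that a call with $\dim V=t$ is *good* if $|\ell_1(\mathrm{proj}_Vx)|\le(3^t-1)s$ for every point $x$ of every member of $\mathcal K'$. The first call is good. We show, by downward induction on $t$, that all sets in a good call are $\Gamma_0s$-covered.

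A set with $\Delta(K)\le s$ satisfies $\|\ell_1\|_K\le(3^t+1)s$, so it is $\Gamma_0s$-covered. If $\ell_1$ does not $s$-cover any member of $\mathcal Z_i$, then $\ell_2,\dots,\ell_k$ $s$-cover $\mathcal Z_i$, and hence they $\Gamma_0s$-cover class $i$. If this happens for every class, we are done.

Otherwise, let $i$ be the largest class in which $\ell_1$ $s$-covers some $K\in\mathcal Z_i$. Let $v$ be the point picked for $K$, and let $v^\perp=v-\mathrm{proj}_Vv$. Then $|\ell_1(v^\perp)|\le3^ts$. In the corresponding recursive call, every point $x$ projects to $\mathrm{proj}_Vx+\lambda v^\perp$ with $|\lambda|\le2$. Since $(3^t-1)+2\cdot3^t=3^{t+1}-1$, that call is good. It contains all classes up to $i$, which completes the induction. ∎

Removing coresets repeatedly makes them robust to outliers, as in Agarwal et al. (2006) and Varadarajan and Xiao (2012). We use this to decide which points need no further attention.

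Set
$$T=\lfloor\sqrt R\rfloor,\qquad q=\lceil N^{a/(2d)}\rceil,\qquad s_0=\Big(\frac{d+1}q\Big)^T,\qquad\Gamma=3\Gamma_0.$$
We may assume that $q$ exceeds a sufficiently large power of $\log n$, since otherwise the bound in Theorem 5.5 is trivial.

The algorithm computes $O(\log^2n)$ histograms and divides the privacy budget equally among them. Each histogram is over the cells of an arrangement of $O(q^2)$ hyperplanes, so it has $O(q^{2d})=O(N^a)$ cells. By Theorem 2.2, its total error is at most some $E=\tilde O(nN^{a-1/2})$.

Let $\kappa=(\log n)^{O(1)}$ be the size bound of Lemma 5.2, and let $\Lambda=2Tk(d+1)\ln^2n$.

> **Algorithm `ZoomAndPeel`**
>
> For every scale $s=2^is_0\le1$ and every power of two $1\le t\le2n$, run a copy of Steps 1 and 2. All copies run in parallel.
>
> **1. Initialization.** The *active region* is the unit ball. Set $W_0=1$ and $n_1=n$, and define
> $$W_i=s+\frac{(d+1)W_{i-1}}q,\qquad\mu_h=t+\Big\lceil\Lambda\Big(E+\frac{n_h}q\Big)\Big\rceil,\qquad n_{h+1}=\kappa(\mu_h+1)+E.$$
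>
> **2. Stages.** For $h=1,\dots,T$:
>
> *(a) Zooming.* Let $\mathcal L$ consist of the $d$ coordinate functions and the constant function $1$. For $i=1,\dots,T$, use one round as follows.
> - Cut $\mathbb R$ into two rays and $2q$ equal intervals that partition $[-W_{i-1},W_{i-1}]$. Partition the active region into *cells*, according to the piece that contains $\ell(x)$ for each $\ell\in\mathcal L$.
> - Estimate the number of input points in each nonempty cell, and call the estimate the cell's *weight*. Users outside the active region use a dummy value.
> - Draw a new list $\mathcal L$ from Lemma 5.1, applied to these weighted cells with width $W_i$.
>
> *(b) Peeling.* Consider the cells of the last round. If $h=T$, *freeze* all of them. Otherwise, form the multiset in which each cell has multiplicity equal to its weight. Repeat $\mu_h+1$ times: remove a coreset, for width $3s$, of what remains. Freeze the cells that still appear. The other cells form the new active region.
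>
> **3. Output.** Let $U_{s,t}(C)$ be the total weight of the frozen cells of copy $(s,t)$ that $C$ does not $\Gamma s$-cover. Let $U_s(C)=\min_tU_{s,t}(C)$. Output a minimizer of $\sum_ss^pU_s(C)$.

For each $s$, call copy $(s,t)$ *correct* if $t$ is the smallest power of two that is at least $\max\{1,\mathrm{far}_{C^*}(s)\}$. The analysis relies on two events.

> **Event `COUNTS`.** Every histogram has total error at most $E$.
>
> **Event `LISTS`.** In every round of every correct copy, consider the cells $K$ such that the new list loses $(\ell^*_b,K)$ for some $b$. They carry at most a $k(d+1)\ln^2n/q$ fraction of the weight.

The correct copies have $O(\log n)$ rounds in total. So by Theorem 2.2, Lemma 5.1, and Markov's inequality, both events occur with probability $1-o(1)$. We assume from now on that they do.

**Claim 5.3.** *In a correct copy, suppose that the active region of stage $h$ contains at most $n_h$ input points. Then, after the zooming, the cells that $C^*$ does not $3s$-cover have total weight at most $\mu_h$.*

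**Proof.** All but at most $t$ of the active input points $x$ satisfy $|\ell^*_b(x)|\le s$ for some $b$. Fix such a $b$ for each of them. Say that $x$ is *tracked* in round $i$ if $\ell^*_b$ is a small combination of functions $\ell$ in the current list with $|\ell(x)|\le W_{i-1}$. In round $1$, all these points are tracked.

Suppose that $x$ is tracked in round $i$, and let $K$ be its cell. Each function in the combination varies by at most $W_{i-1}/q$ on $K$. Hence
$$\|\ell^*_b\|_K\le s+(d+1)W_{i-1}/q=W_i.$$
So $x$ is tracked in round $i+1$ as well, unless the new list loses $(\ell^*_b,K)$. By the two events, at most $E+k(d+1)\ln^2n\cdot(n_h+E)/q$ points stop being tracked between consecutive rounds.

Since $q\ge2(d+1)$, we have $W_T\le2s+s_0\le3s$. Thus every point tracked in round $T$ lies in a $3s$-covered cell. The weight of the other cells is at most $t$, plus the losses in $T-1$ rounds, plus the error $E$ of the last histogram. This sum is at most $\mu_h$. ∎

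**Claim 5.4.** *In a correct copy, the active region of each stage $h$ contains at most $n_h$ input points. Every cell frozen before the last stage is $\Gamma s$-covered by $C^*$.*

**Proof.** We use induction on $h$. By Claim 5.3, at most $\mu_h$ elements of the multiset in Step 2(b) are not $3s$-covered. So one of the $\mu_h+1$ removed coresets is entirely $3s$-covered. By Lemma 5.2, everything that remained when this coreset was removed is $\Gamma s$-covered. This includes all the cells frozen in stage $h$.

The cells that are not frozen have weight at most $\kappa(\mu_h+1)$. By Event `COUNTS`, they contain at most $n_{h+1}$ input points. ∎

**Theorem 5.5.** *Fix $d,k,R$, $p\in\{1,2\}$, and $0<a<1/2$. Algorithm `ZoomAndPeel` is $(\varepsilon,0)$-LDP and uses at most $R$ rounds. It is $(\gamma,\tau)$-accurate for clustering with $k$ hyperplanes, where $\gamma=2^{O(d)}$ and*
$$\tau=\tilde O\Big(n(\varepsilon^2n)^{a-1/2}+n(\varepsilon^2n)^{-a\lfloor\sqrt R\rfloor/(2d)}\Big).$$

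**Proof.** There are $T^2\le R$ rounds, and privacy follows from composition.

In every copy the frozen cells partition the ball, and their weights have total error at most $TE$. A point at distance more than $\Gamma s$ from $C$ lies in a cell that $C$ does not $\Gamma s$-cover. Hence $U_s(C)\ge\mathrm{far}_C(\Gamma s)-TE$ for every $C$.

In a correct copy, Claims 5.3 and 5.4 give $U_{s,t}(C^*)\le\mu_T$. By the definitions in Step 1,
$$\mu_1\le t+\tilde O(E+n/q),\qquad\mu_{h+1}\le t+\tilde O(E+\mu_h/q).$$
Since $q$ exceeds a large power of $\log n$, it follows that $\mu_T\le2t+\tilde O(E+nq^{-T})$. Therefore
$$U_s(C^*)\le4\,\mathrm{far}_{C^*}(s)+\tilde O(E+nq^{-T}).$$
Finally, $ns_0^p=O(nq^{-T})$, and the theorem follows from Lemma 2.3. ∎

## Appendix A.

Here we prove the upper bounds in Theorem 1.3. Only $j$ and $a$ are constants now, while $k$ and $d$ are arbitrary. We combine a random-sign frequency estimator (as in Bassily and Smith, 2015) with an independent random projection for each user.

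### A.1 Counting Points Near a Finite Set

**Lemma A.1.** *For every $a>0$ there is a constant $c\ge1$ such that, for every $s>0$, there is a one-round $(\varepsilon,0)$-LDP protocol with the following property. For each fixed set $Y\subseteq\mathbb R^d$ of size at most $B=O(n)$, the server can compute from the transcript a number $H(Y)$ that, with probability $1-\beta$, satisfies*
$$\#\{x\in S:\mathrm{dist}(x,Y)\le s\}-E\ \le\ H(Y)\ \le\ \#\{x\in S:\mathrm{dist}(x,Y)\le cs\}+E,$$
*where $E=O\big(n^a\sqrt{Bn\log(2/\beta)}/\varepsilon\big)$.*

**Proof.** Choose $L>1$ with $2\ln(5(L+1))\le a(L-1)^2$, and let $D=\lceil2\ln n/(L-1)^2\rceil$. Tile $\mathbb R^D$ by cubes of diameter $s$.

For each user $v$, the server publishes a $D\times d$ matrix $G_v$ with independent $\mathcal N(0,1/D)$ entries, and an independent uniform sign $\chi_v(Q)$ for every cube $Q$. The user applies randomized response to the sign of the cube that contains $G_vx_v$. This gives an unbiased estimate $b_v$ of that sign, with $|b_v|=O(1/\varepsilon)$.

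Let $\mathcal Q_v$ be the set of cubes within distance $Ls$ of $G_vY$, and define
$$H(Y)=\sum_vb_v\sum_{Q\in\mathcal Q_v}\chi_v(Q).$$
A volume comparison gives $|\mathcal Q_v|\le B(5(L+1))^D=O(Bn^a)$.

The term of user $v$ has mean $\Pr[G_vx_v\in\bigcup\mathcal Q_v]$. It consists of a part bounded by $O(1/\varepsilon)$, from the user's own cube, plus $b_v$ times a sum of signs that are independent of $b_v$. So it is subgaussian with variance proxy $O(Bn^a/\varepsilon^2)$. The terms are independent, and hence $H(Y)$ is within $E/2$ of its mean with probability $1-\beta$.

It remains to bound the mean, using the standard tail bounds for the norm of a Gaussian vector. If $\mathrm{dist}(x_v,Y)\le s$, then the mean of the term is at least $1-e^{-D(L-1)^2/2}\ge1-1/n$.

If $\mathrm{dist}(x_v,Y)>cs$, then the user's cube lies in $\mathcal Q_v$ only when $\|G_v(x_v-y)\|\le(L+1)s$ for some $y\in Y$. This has probability at most $B(\sqrt e(L+1)/c)^D$, which is $O(1/n)$ for a large enough constant $c$. ∎

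### A.2 The One-Round Protocol

**Theorem A.2.** *Fix $j\ge1$, $p\in\{1,2\}$, and $a>0$, and let $\Delta=k\sqrt{dn}/\varepsilon$. There is a one-round $(\varepsilon,0)$-LDP protocol for clustering with $k$ flats of dimension $j$ that is $(O(1),\tau)$-accurate, where*
$$\tau=\begin{cases}\tilde O(n^a\Delta)&\text{if }j\le2p,\\[2pt]\tilde O\big(n^{1+a}(\Delta/n)^{2p/j}\big)&\text{if }j>2p.\end{cases}$$

**Proof.** We may assume that $\Delta\le n$, since otherwise the bound is trivial. Let $s_0=(\Delta/n)^{2/j}$. For each of the $O(\log n)$ scales $s=2^is_0\le1$, run the protocol of Lemma A.1 with radius $2s$ and an equal share of the privacy budget.

For $C\in\mathcal C$, let $Y_s(C)$ be an $s$-net of the part of its flats that lies in the ball of radius $2$. It has $O(ks^{-j})=O(n)$ points. Every input point within distance $s$ of $C$ is within distance $2s$ of $Y_s(C)$.

Set $U_s(C)=n-H(Y_s(C))$. Recall that $\log|\mathcal C|=O(kd\log n)$. By a union bound, with probability at least $2/3$, all $s$ and $C$ satisfy
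$$\mathrm{far}_C(2cs)-E_s\le U_s(C)\le\mathrm{far}_C(s)+E_s,\qquad E_s=\tilde O\big(n^a\Delta s^{-j/2}\big).$$
Lemma 2.3 now gives constant multiplicative error and additive error
$$\tilde O\Big(ns_0^p+n^a\Delta\sum_ss^{p-j/2}\Big).$$
If $j\le2p$, then the sum is $O(\log n)$ and $ns_0^p\le\Delta$. If $j>2p$, then the sum is $O(s_0^{p-j/2})$, and $\Delta s_0^{p-j/2}=ns_0^p=n(\Delta/n)^{2p/j}$. ∎

The same proof covers $j=0$, with $s_0=1/n$.
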